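\documentclass[10pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\CE}{\operatorname{CE}_{\ominus}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bdry}

\title{\textsf{A short proof of the equivalence of $c$-potentiability\\
and $c$-path boundedness for costs with open domain}}
\author{Claude}
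\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rockafellar's formula produces a potential for a cyclically monotone set from a single base point. When the cost $c$ may be infinite, the formula can fail, even for $c$-path bounded sets. Bartz, Bauschke and Gao showed that such sets still have potentials if the spaces are separable metric and $c$ is continuous on its open domain. Their proof is an induction over a countable dense set, followed by an extension to the closure. We replace both steps by one formula: the supremum of Rockafellar's functions over a dense sequence of base points, each lowered by an explicit constant. It is verified in a few lines, and it shows that continuity is needed only for the regularity of the potential, not for its existence. We also give a short proof of their theorem on $c$-path bounded extensions in $\RR^2$.
\end{abstract}

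\section{Introduction}
\label{s:intro}

In optimal transport, a standard way to certify that a plan minimizes the integral of a cost $c$ is to exhibit a potential, that is, a function whose $c$-subdifferential carries the plan. For real-valued costs, the sets that admit a potential are the $c$-cyclically monotone ones, by the theorems of Rockafellar \cite{Rock}, Rochet \cite{Rochet} and R\"uschendorf \cite{Ruesch}. For costs that take the value $+\infty$, such as the polar and Coulomb costs, Artstein-Avidan, Sadovsky and Wyczesany \cite{ASW} identified a stronger necessary condition, $c$-path boundedness. This note is about its sufficiency.

Our standing assumptions are that
\begin{equation}
\boxed{\text{$X,Y$ are nonempty sets, \quad $c\colon X\times Y\to\RR\cup\{+\infty\}$,}}
\end{equation}
and that
\begin{equation}
\boxed{\varnothing\neq G\subseteq D:=\menge{(x,y)\in X\times Y}{c(x,y)<+\infty}.}
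\end{equation}
We follow the terminology of \cite{BBG}, with $\sup\varnothing=-\infty$ and $\inf\varnothing=+\infty$. For $p=(x,y)$ and $q=(u,v)$ in $D$, we abbreviate
\begin{equation}
w(p,q):=c(x,y)-c(u,y)\in\RR\cup\{-\infty\}.
\end{equation}

\begin{definition}[$c$-potentials and $c$-antiderivatives]
The conjugates of $\psi\colon X\to[-\infty,+\infty]$ and $\varphi\colon Y\to[-\infty,+\infty]$ are
\[
\psi^c(y):=\inf_{x:\,(x,y)\in D}\big(c(x,y)-\psi(x)\big),
\qquad
\varphi^{\overline c}(x):=\inf_{y:\,(x,y)\in D}\big(c(x,y)-\varphi(y)\big).
\]
A \emph{$c$-potential} of $G$ is a function of the form $\psi=\varphi^{\overline c}$ such that $\psi(x)\in\RR$ and $\psi(x)+\psi^c(y)=c(x,y)$ for every $(x,y)\in G$. If one exists, then $G$ is \emph{$c$-potentiable}. A \emph{$c$-antiderivative} of $G$ is a function $f\colon G\to\RR$ such that
\begin{equation}
\label{e:anti}
(\forall p,q\in G)\quad w(p,q)\leq f(p)-f(q).
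\end{equation}
\end{definition}

\begin{definition}[paths and $c$-path boundedness]
A \emph{path} in $G$ from $p$ to $q$ is a finite sequence $p=p_1,\dots,p_{N+1}=q$ in $G$ whose \emph{weight} $\sum_{k=1}^N w(p_k,p_{k+1})$ is not $-\infty$. We write $p\reach q$ if there is such a path. The classes of the equivalence relation $p\reach q\reach p$ are the \emph{strongly connected components} of $G$, and $G$ is \emph{strongly connected} if it has just one. The \emph{maximal inner variation} $F_G(p,q)$ is the supremum of the weights of the paths in $G$ from $p$ to $q$. Thus
\[
F_G(p,q)\geq w(p,q),\qquad F_G(p,p)\geq0,\qquad F_G(p,q)>-\infty\;\Leftrightarrow\;p\reach q.
\]
The set $G$ is \emph{$c$-path bounded} if $F_G(p,q)<+\infty$ for all $p,q\in G$, and \emph{$c$-cyclically monotone} if $F_G(p,p)\leq0$ for all $p\in G$.
\end{definition}

A $c$-path bounded set has a $c$-potential if it is countable or satisfies the ``no infinite black hole'' condition, but not in general \cite{ASW,ASWfix}. Bartz, Bauschke and Gao established the following equivalence, which requires no such condition on $G$.

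\begin{fact}[Bartz--Bauschke--Gao {\cite[Theorem~4.11]{BBG}}]
\label{f:BBG}
Let $X$ and $Y$ be separable metric spaces, let $D$ be open, and let $c|_D$ be continuous. Then the following are equivalent: $G$ has an upper semicontinuous $c$-potential; $G$ has a continuous $c$-antiderivative; $G$ is $c$-path bounded.
\end{fact}

The only earlier proof we know is theirs. It builds a $c$-antiderivative on a countable dense subset of $G$, one point at a time \cite[Proposition~2.10]{BBG}, and then extends it by means of Cauchy sequences, using the continuity of the cost \cite[Proposition~4.10]{BBG}. Our contributions are the following.

\medskip
\begin{enumerate}[itemsep=4pt,leftmargin=3em]
\item[\textbf{R1:}] \textit{If $G$ is $c$-path bounded and each of its points lies on a path between two terms of a sequence $(z_n)_{n\in\NN}$ in $G$, then}
\[
p\mapsto\sup_{n\in\NN}\Big(F_G(p,z_n)-\max_{k\leq n}F_G(z_k,z_n)\Big)
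\]
\textit{is a $c$-antiderivative of $G$} (Theorem~\ref{t:formula}).
\item[\textbf{R2:}] \textit{If $D$ is open, then every dense sequence in $G$ has this property. This proves Fact~\ref{f:BBG}, and it gives a $c$-potential even when $c|_D$ is discontinuous} (Theorem~\ref{t:main}).
\item[\textbf{R3:}] \textit{The planar extension theorem \cite[Theorem~5.21]{BBG} has a short proof as well. Its potentiability assertion is a special case of \textbf{R2}} (Theorem~\ref{t:ext}).
\end{enumerate}
\medskip

Up to the orientation of paths, the functions $F_G(\cdot,z)$ are those of Rockafellar's construction. Their supremum over a set of base points appears in \cite[Lemma~3.1]{BBG}, where its finiteness is a hypothesis; it can be identically $+\infty$ \cite[Example~3.11]{BBG}. Suprema of shifted distance-like functions are familiar from McShane's extension formula \cite{McShane}. What we add is the diagonal choice of the shifts in \textbf{R1}, which makes the supremum finite. The observation that an open domain leads to countably many strongly connected components was used, in a measure-theoretic form, by Beiglb\"ock, Goldstern, Maresch and Schachermayer \cite[Section~4]{BGMS} to prove optimality of transport plans.

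Section~\ref{s:aux} reproves the elementary known facts that we need, so that no proof relies on a cited result. Sections~\ref{s:general} and~\ref{s:metric} contain \textbf{R1} and \textbf{R2}, and complete the proof of Fact~\ref{f:BBG}. Section~\ref{s:plane} contains \textbf{R3}.

\section{Auxiliary results}
\label{s:aux}

\subsection{From $c$-antiderivatives to $c$-potentials and back}

The following reformulation is \cite[Theorem~3.1]{ASW}.

\begin{lemma}
\label{l:pot}
$G$ has a $c$-potential if and only if it has a $c$-antiderivative $f$. In that case, one $c$-potential is
\begin{equation}
\label{e:Psi}
\Psi\colon x\mapsto\inf_{(u,v)\in G}\big(c(x,v)-c(u,v)+f(u,v)\big).
\end{equation}
\end{lemma}
\begin{proof}
``$\Rightarrow$'': A $c$-potential $\psi$ satisfies $c(x,y)-\psi(x)=\psi^c(y)\leq c(u,y)-\psi(u)$ for $(x,y),(u,v)\in G$. This is \eqref{e:anti} for $f(x,y):=\psi(x)$.

``$\Leftarrow$'': We have $\Psi=\varphi^{\overline c}$, where $\varphi(v):=\sup_{u:\,(u,v)\in G}(c(u,v)-f(u,v))$. Let $(x,y)\in G$. By \eqref{e:anti}, the infimum in \eqref{e:Psi} is attained at $(u,v)=(x,y)$, so $\Psi(x)=f(x,y)\in\RR$. Hence \eqref{e:Psi} gives $\Psi(x')\leq c(x',y)-c(x,y)+\Psi(x)$ for all $x'\in X$, with equality at $x'=x$. That is, $\Psi^c(y)=c(x,y)-\Psi(x)$.
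\end{proof}

\subsection{Concatenating paths}

The next observations also go back to \cite{ASW}. Item~(iii) is needed only in Section~\ref{s:plane}.

\begin{lemma}
\label{l:paths}
The following hold.
\begin{enumerate}
\item If $p\reach q\reach r$, then
\begin{equation}
\label{e:tri}
F_G(p,q)+F_G(q,r)\leq F_G(p,r).
\end{equation}
If $G$ is $c$-path bounded, then \eqref{e:tri} holds for all $p,q,r\in G$.
\item If $G$ has a $c$-antiderivative, then it is $c$-path bounded.
\item If $G$ is $c$-path bounded, then it is $c$-cyclically monotone. The converse holds if $G$ is strongly connected.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Weights add when paths are concatenated. If $G$ is $c$-path bounded and one of the two paths does not exist, then the left side of \eqref{e:tri} is $-\infty$.

(ii): Summing \eqref{e:anti} along paths gives $F_G(p,q)\leq f(p)-f(q)$.

(iii): If $F_G(p,p)$ is finite, then \eqref{e:tri} with $p=q=r$ gives $F_G(p,p)\leq0$. For the converse, use $F_G(p,q)+F_G(q,p)\leq F_G(p,p)\leq0$ and $F_G(q,p)>-\infty$.
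\end{proof}

\section{An explicit $c$-antiderivative in the general setting}
\label{s:general}

This section contains the whole existence argument. No topology is involved.

\begin{theorem}
\label{t:formula}
Suppose that $G$ is $c$-path bounded, and that $(z_n)_{n\in\NN}$ is a sequence in $G$ such that
\begin{equation}
\label{e:between}
(\forall p\in G)(\exists\,k,m\in\NN)\quad z_k\reach p\reach z_m.
\end{equation}
Then a $c$-antiderivative of $G$ is given by
\begin{equation}
\label{e:formula}
f(p):=\sup_{n\in\NN}\big(F_G(p,z_n)-a_n\big),
\quad\text{where}\quad
a_n:=\max_{k\leq n}F_G(z_k,z_n).
\end{equation}
\end{theorem}
\begin{proof}
We have $0\leq F_G(z_n,z_n)\leq a_n<+\infty$, so no term of the supremum is $+\infty$. Fix $p\in G$, and take $k,m$ as in \eqref{e:between}. The $m$th term is real. For $n\geq k$, \eqref{e:tri} gives
\[
F_G(z_k,p)+F_G(p,z_n)\leq F_G(z_k,z_n)\leq a_n,
\]
so all but finitely many terms are at most the real number $-F_G(z_k,p)$. Hence $f(p)\in\RR$.

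For $p,q\in G$, \eqref{e:tri} and $w\leq F_G$ give $w(p,q)+F_G(q,z_n)\leq F_G(p,z_n)$. Subtracting $a_n$ and taking the supremum over $n$, we obtain $w(p,q)+f(q)\leq f(p)$.
\end{proof}

\begin{remark}[countably many components]
Condition \eqref{e:between} holds if the sequence meets every strongly connected component. Thus every $c$-path bounded set with countably many components is $c$-potentiable. This includes countable sets \cite{ASW,ASWfix} and sets with finitely many components \cite[Corollary~3.5]{BBG}.
\end{remark}

\begin{remark}[finitely many base points]
Let $G$ be $c$-path bounded and let $\Omega\subseteq G$ be finite. If every point of $G$ has a path to $\Omega$, then $\max_{z\in\Omega}F_G(\cdot,z)$ is real-valued without any shifts, and the second paragraph of the proof shows that it is a $c$-antiderivative. If every point has a path from $\Omega$, then $-\max_{z\in\Omega}F_G(z,\cdot)$ is one, because $F_G(z,p)+w(p,q)\leq F_G(z,q)$. These are \cite[Theorems~3.3 and~3.4]{BBG}, with their original argument.
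\end{remark}

\section{The equivalence in the metric setting with open domain}
\label{s:metric}

We now add the assumption that
\begin{equation}
\label{e:open}
\boxed{\text{$X$ and $Y$ are metric spaces and $D$ is open in $X\times Y$.}}
\end{equation}
The next lemma is the content of \cite[Remark~4.2]{BBG}.

\begin{lemma}
\label{l:open}
Every strongly connected component of $G$ is relatively open in $G$.
\end{lemma}
\begin{proof}
Let $p=(x,y)\in G$. If $q=(u,v)\in G$ is close enough to $p$, then $(u,y)$ and $(x,v)$ lie in $D$, so $p,q,p$ is a path.
\end{proof}

\begin{theorem}[main theorem]
\label{t:main}
Let $X$ and $Y$ be separable metric spaces and let $D$ be open. Then the following are equivalent:
\begin{enumerate}
\item $G$ is $c$-path bounded.
\item $G$ has a $c$-antiderivative.
\item $G$ has a $c$-potential.
\end{enumerate}
If, moreover, $c|_D$ is continuous, then every $c$-antiderivative $f$ of $G$ is continuous, and the $c$-potential \eqref{e:Psi} is upper semicontinuous. In particular, Fact~\ref{f:BBG} holds.
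\end{theorem}
\begin{proof}
``(i)$\Rightarrow$(ii)'': As a subset of a separable metric space, $G$ contains a dense sequence. This sequence meets every strongly connected component by Lemma~\ref{l:open}, so Theorem~\ref{t:formula} applies.

``(ii)$\Rightarrow$(i)'' is Lemma~\ref{l:paths}(ii), and ``(ii)$\Leftrightarrow$(iii)'' is Lemma~\ref{l:pot}.

Now let $c|_D$ be continuous. Regularity follows as in \cite{BBG}. By \eqref{e:anti},
\[
w(p,q)\leq f(p)-f(q)\leq-w(q,p).
\]
Both bounds tend to $0$ as $q\to p$, because $c$ is finite and continuous near $p$. So $f$ is continuous. Each function $c(\cdot,v)$ is continuous at every point where it is finite, and hence upper semicontinuous on $X$. So $\Psi$ is an infimum of upper semicontinuous functions, and is upper semicontinuous.
\end{proof}

Unlike continuity, the other two hypotheses cannot be dropped. To see this, we put two topologies on the counterexample \cite[Example~2.11]{BBG}, which derives from \cite{ASWfix}.

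\begin{example}[separability and openness are needed]
Let $X=Y=\NN\cup\RR^{\NN}$ and let $G$ be the diagonal. Set $c=0$ on $G$, $c(k,s)=-s_k$ for $(k,s)\in\NN\times\RR^{\NN}$, and $c=+\infty$ elsewhere. The only steps between distinct points of $G$ lead from $(s,s)$ to $(k,k)$ and have weight $s_k$, so $G$ is $c$-path bounded. A $c$-antiderivative would satisfy $s_k+f(k,k)\leq f(s,s)$ for all $k$ and $s$, which fails for $s=(k-f(k,k))_{k\in\NN}$.

With the discrete metric, $D$ is open and $c|_D$ is continuous. If instead $X$ is the topological sum of $\NN$ and the product space $\RR^{\NN}$, then $X$ is separable and metrizable, and $c|_D$ is again continuous.
\end{example}

\section{$c$-path bounded extensions for monotone costs in $\RR^2$}
\label{s:plane}

In this section $X=Y=\RR$. In \cite{BBG}, potentials for certain discontinuous costs are obtained by enlarging $G$ to a strongly connected set. Theorem~\ref{t:main} already supplies these potentials. The existence of the enlargement is a further assertion, which we now prove.

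\subsection{Monotone costs and chains}

We write $(x,y)\preccurlyeq(u,v)$ if $x\leq u$ and $y\geq v$. A \emph{chain} is a set whose points are pairwise comparable in this order. Since comparability means $(x-u)(y-v)\leq0$, the closure of a chain is a chain.

\begin{definition}[$\ominus$-monotone cost and chain extension]
The cost $c$ is \emph{$\ominus$-monotone} if
\begin{equation}
\label{e:swap}
c(x,v)+c(u,y)<c(x,y)+c(u,v)
\end{equation}
for all incomparable $(x,y),(u,v)\in D$. For a chain $K$ and $p\in K$, let $K_p:=\menge{q\in K}{q\preccurlyeq p,\ q\neq p}$, and set
\[
\ell(p):=\Big(\sup_{(u,v)\in K_p}u,\ \inf_{(u,v)\in K_p}v\Big)
\]
if $K_p\neq\varnothing$, and $\ell(p):=p$ otherwise. The \emph{chain extension} $\CE(K)$ is the union of the line segments $[\ell(p),p]$ over $p\in K$.
\end{definition}

The following lemma is \cite[Theorem~5.17]{BBG} without the assumption that $D$ is convex. We use the rearrangement argument given for the polar cost in \cite[Lemma~2.2]{ASW}.

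\begin{lemma}
\label{l:chain}
Let $c$ be $\ominus$-monotone. Then $G$ is $c$-cyclically monotone if and only if it is a chain.
\end{lemma}
\begin{proof}
``$\Rightarrow$'': For incomparable $p,q\in G$, \eqref{e:swap} says that $w(p,q)+w(q,p)>0$.

``$\Leftarrow$'': Take $(x_1,y_1),\dots,(x_N,y_N)\in G$, and let the permutation $\sigma$ minimize $\sum_k c(x_{\sigma(k)},y_k)$. The minimum is finite, so the points $(x_{\sigma(k)},y_k)$ lie in $D$. They are pairwise comparable, since otherwise a transposition would lower the sum, by \eqref{e:swap}. Any finite list of pairwise comparable points, once sorted, matches the $j$th smallest first coordinate with the $j$th largest second coordinate. Hence the lists $(x_{\sigma(k)},y_k)_k$ and $(x_k,y_k)_k$ agree up to order, and the identity is a minimizer too. In particular, $\sum_k c(x_k,y_k)\leq\sum_k c(x_{k+1},y_k)$, where $x_{N+1}:=x_1$.
\end{proof}

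In Minty's parametrization of monotone sets \cite{Minty}, the chain extension is just linear interpolation. By a \emph{gap} of a closed set $T\subseteq\RR$ we mean a bounded component of $\RR\smallsetminus T$.

\begin{lemma}
\label{l:curve}
Let $K$ be a nonempty closed chain. Then there are a closed set $T\subseteq\RR$, with convex hull $I$, and an order-preserving isometry $\gamma\colon I\to(\RR^2,\|\cdot\|_1)$, affine on each gap of $T$, such that $\gamma(T)=K$ and $\gamma(I)=\CE(K)$.
\end{lemma}
\begin{proof}
Set $\tau(x,y):=x-y$. Then
\begin{equation}
\label{e:tau}
p\preccurlyeq q\quad\Rightarrow\quad\|q-p\|_1=\tau(q)-\tau(p).
\end{equation}
So $\tau$ is an order-preserving isometry of $K$ onto $T:=\tau(K)$, which is closed because $K$ is complete. Let $\gamma$ be its inverse, extended to $I$ by linear interpolation across the gaps. Then $\gamma$ preserves order and $\tau(\gamma(t))=t$, so $\gamma$ is an isometry by \eqref{e:tau}.

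For $t\in T$, put $t^-:=\sup\menge{s\in T}{s<t}$, or $t^-:=t$ if $t$ is the least element of $T$. As $\gamma$ is continuous and preserves order, $\ell(\gamma(t))=\gamma(t^-)$. The nonempty intervals $\left]t^-,t\right[$ are exactly the gaps. Hence $\CE(K)=\bigcup_{t\in T}\gamma([t^-,t])=\gamma(I)$.
\end{proof}

\subsection{The extension theorem}

We can now prove \cite[Theorem~5.21]{BBG}. The three-point estimate in Step~1 is taken from the original proof. Steps~2 and~3 replace its case distinctions and its covering by chains of balls.

\begin{theorem}
\label{t:ext}
Suppose that the following hold:
\begin{enumerate}
\item $D$ is open and convex.
\item $c$ is $\ominus$-monotone.
\item $c$ is bounded above near each point of $D$.
\item $c(r_n)\to+\infty$ whenever $r_n\to r\in\bd D$.
\item $G$ is $c$-path bounded.
\item Whenever $G$ is split into two nonempty parts, some path in $G$ leads from one of them to the other.
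\end{enumerate}
Then $\widetilde G:=\CE(\overline G)\cap D$ contains $G$, is strongly connected, and is $c$-path bounded. Moreover, $G$ is $c$-potentiable.
\end{theorem}
\begin{proof}
Potentiability follows from Theorem~\ref{t:main}, using only (v) and the openness of $D$. By Lemmas~\ref{l:paths}(iii) and~\ref{l:chain}, $G$ is a chain. Take $T$, $I$ and $\gamma$ from Lemma~\ref{l:curve}, applied to $K=\overline G$.

\textbf{Step 1: $\gamma(t)\in D$ for $t\in T\cap\inte I$.}
Suppose not. Then $(\xi,\eta):=\gamma(t)$ lies in $\overline G\smallsetminus D\subseteq\bd D$. Since $T$ has points on both sides of $t$, so does its dense subset $\gamma^{-1}(G)$. Thus $(\xi,\eta)$ cuts the chain $G$ into two nonempty parts. By (vi), some step of a path crosses the cut, say from $p=(x,y)$ to $q=(u,v)$. Then $\xi$ lies between $x$ and $u$, and $\eta$ lies between $y$ and $v$. As $(x,y)$, $(u,y)$ and $(u,v)$ belong to the convex set $D$, so do $(\xi,y)$ and $(u,\eta)$.

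Choose $r_n=(\xi_n,\eta_n)\in G$ converging to $(\xi,\eta)$. By (iii), $c(\xi_n,y)$ and $c(u,\eta_n)$ are bounded above for large $n$. The paths $p,r_n,q$ and (iv) now give
\[
F_G(p,q)\geq c(x,y)-c(\xi_n,y)+c(\xi_n,\eta_n)-c(u,\eta_n)\to+\infty,
\]
which contradicts (v).

\textbf{Step 2: $\gamma$ maps every gap into $D$.}
Let $t$ be an endpoint of a gap. If $t\in\inte I$, then $\gamma(t)\in D$ by Step~1. Otherwise $t$ is isolated in $T$, so $\gamma(t)$ is isolated in $\overline G$ and therefore lies in $G\subseteq D$. Thus both endpoints are mapped into $D$, and by convexity so is the gap.

\textbf{Step 3: Conclusion.}
By Steps~1 and~2, $\inte I\subseteq\gamma^{-1}(D)\subseteq I$, so $\gamma^{-1}(D)$ is an interval. Its image $\widetilde G$ is therefore a topologically connected chain, and it contains $G$. The strongly connected components of $\widetilde G$ are relatively open by Lemma~\ref{l:open}, so there is only one. Finally, $\widetilde G$ is $c$-cyclically monotone by Lemma~\ref{l:chain}, and hence $c$-path bounded by Lemma~\ref{l:paths}(iii).
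\end{proof}

\end{document}
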